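# SAMPLE SIZE THRESHOLDS FOR MULTI-LEVEL CROSS-ENTROPY AND VARIANCE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many samples per level the multi-level cross-entropy (CE) and variance minimization (VM) methods need in order to return an asymptotically optimal estimator of $\ell=\mathbb P(X_1+\cdots+X_n>\gamma)$. The summands are iid, $n\geqslant2$ is fixed, and each summand has its own importance sampling parameter. The methods use a fixed elite fraction $\rho$, no smoothing, and $N=|\log\ell|^{a+o(1)}$ samples per level, where $a>0$. For exponential summands and $\rho<1/\mathrm e$, both methods have the critical exponent
$$a^*=\frac{\gamma_{\rm E}}{\gamma_{\rm E}+\log\log(1/\rho)},$$
where $\gamma_{\rm E}$ is Euler's constant. Above $a^*$ the estimator is asymptotically optimal. Below $a^*$ its variance is infinite with probability tending to one. We also find the limiting probability of finite variance in the critical window. For Pareto and heavy-tailed Weibull summands with $\rho<\mathrm e^{-n}$, the critical exponent of the CE method is $n$. If the summands share one parameter, every $a>0$ suffices in all three cases.

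Keywords: cross-entropy, variance minimization, importance sampling, rare-event simulation, likelihood ratio degeneracy.

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F05

## 1. Introduction

This article studies the parameters that the multi-level CE and VM methods [13] actually produce when the sample size and the rarity of the event grow together. Chan, Glynn and Kroese [6] showed that the *exact* CE and VM parameters agree asymptotically for sums of exponential, Pareto and Weibull random variables, and that they give asymptotically optimal estimators. They warned that the error in estimating these parameters might undo this, and left its effect for further study. They also suggested that this error explains why a smaller parametric family can outperform a larger one, as observed for the screening method [12].

We determine the effect of the error in their three examples. Put $L\sim|\log\ell|$. The principle of Chatterjee and Diaconis [8], sharpened in [2], suggests that the last level needs about $L$ samples for exponential summands and about $L^n$ for heavy-tailed ones. For CE with heavy tails we prove that the exponent $n$ is indeed critical. For exponential summands the prediction is wrong. Once the level is well above $N$, each update is essentially a copy of one sample point, and yet both methods keep working for a long time. One parameter takes the lead and grows by the factor $\log(1/\rho)$ per level. Each of the others is multiplied at every level by a fresh standard exponential variable, whose logarithm has mean $-\gamma_{\rm E}$. The estimator is asymptotically optimal if the leader reaches the target before the others have fallen back to order one. This race gives the exponent $a^*<1$.

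By symmetry, the exact optimum lies in the subfamily in which all summands share one parameter. In that subfamily there is no positive threshold. So the explanation proposed in [6] is correct in this setting, and the effect is already present for $n=2$.

The closest earlier results concern other regimes. Homem-de-Mello [9] studies convergence of the multi-level method for a fixed event and large samples. Beh, Shadmi and Simatos [4] analyze Gaussian CE schemes in high dimension, and Beh, Morio and Simatos [3] find a sample size transition for one Gaussian covariance update. Both papers assume that the probability of the event stays bounded away from zero. The criteria in [2, 8] concern a given importance density. Here $\ell\to0$, the number of levels diverges, and the accumulation of errors decides the outcome. Two ingredients of our picture are known in other forms: the collapse of importance weights onto one point [5] (see [7, 12] for CE), and the loss of spread when a model is repeatedly refitted to its own samples [14, 15].

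Section 2 defines the procedures and treats the cases in which they track the exact parameters. Section 3 contains the threshold for exponential summands, and Section 4 the threshold for Pareto and Weibull summands.

## 2. Multi-level VM and CE Methods

Fix $n\geqslant2$ and write $X_i=h(Y_i)$ with $Y_1,\dots,Y_n$ iid $\mathsf{Exp}(1)$. The exponential, Pareto and Weibull cases are $h(y)=y$, $h(y)=\mathrm e^y-1$ and $h(y)=y^{1/\beta}$ with $0<\beta<1$. Put
$$H(\mathbf y)=h^{-1}\Big(\sum_i h(y_i)\Big),\qquad L=h^{-1}(\gamma),\qquad |\mathbf y|=\sum_i y_i .$$
Then $\ell=\mathbb P(H(\mathbf Y)>L)$ and $\max_i y_i\leqslant H(\mathbf y)\leqslant|\mathbf y|$. Hence $\log\ell=-L+O(\log L)$.

The importance densities are $f(\mathbf y;\mathbf v)=\prod_i v_i^{-1}\mathrm e^{-y_i/v_i}$. This is hazard rate twisting [1, 10], and equal $v_i$ give the families in [6, Sections 3–5]. Let $W(\mathbf y;\mathbf v)=f(\mathbf y;\mathbf 1)/f(\mathbf y;\mathbf v)$, and let $M(\mathbf v)$ be the second moment of the estimator $\mathbb 1\{H(\mathbf Y)>L\}W(\mathbf Y;\mathbf v)$ under $f(\cdot;\mathbf v)$.

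The procedures start from the state $\mathbf v=\mathbf 1$ and repeat the following steps, which make up one *level*.

1. Draw $\mathbf Y_1,\dots,\mathbf Y_N$ independently from $f(\cdot;\mathbf v)$. Let $q$ be the $(\lceil\rho N\rceil+1)$-th largest of the $H(\mathbf Y_k)$, and let $s=\min(q,L)$. The points with $H(\mathbf Y_k)>s$ are the *elites*.
2. For CE, let $\mathbf v'$ maximize $\sum_k W(\mathbf Y_k;\mathbf v)\log f(\mathbf Y_k;\mathbf v')$. For VM, let it minimize $\sum_k W(\mathbf Y_k;\mathbf v)W(\mathbf Y_k;\mathbf v')$. Both sums run over the elites.
3. If $s=L$, stop and return $\mathbf V=\mathbf v'$. Otherwise continue from $\mathbf v'$.

In the *tied* procedures, step 2 is restricted to vectors with equal coordinates. Unless we say otherwise, the procedures are not tied. A procedure is *asymptotically optimal* if $\log M(\mathbf V)/\log\ell\to2$ in probability as $\gamma\to\infty$.

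Throughout we assume that
$$\frac{\log N}{\log L}\to a\in(0,\infty),\qquad 0<\rho<\rho^*:=\inf_{\mathbf v}\mathbb P_{\mathbf v}(H(\mathbf Y)>|\mathbf v|),\tag{1}$$
with $\rho$ fixed. The second condition makes the levels increase. Since $H\geqslant\max_iy_i$, we always have $\rho^*\geqslant\mathrm e^{-n}$. In the exponential case $\rho^*=1/\mathrm e$. Indeed, a random variable with a log-concave density exceeds its mean with probability at least $1/\mathrm e$ [11, Lemma 5.4], and this value is approached when one $v_i$ dominates.

Write $\lambda=\log N$, $R=|\mathbf v|$, $R'=|\mathbf v'|$ and $E_{k,i}=Y_{k,i}/v_i$. The *leader* is an index $j$ at which $v_j$ is largest. The letters $c,C$ denote positive constants that do not depend on $\gamma$ or on the state. An event concerning one level is *typical* if its conditional probability given the past is $1-O(\lambda^{-2})$, uniformly over the states considered. We write "whp" for "with probability tending to one".

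Both problems in step 2 are strictly convex in $(1/v_i')_i$, after a change of sign for CE. Their first-order conditions read $\mathbf v'=\sum_k\omega_k\mathbf Y_k$, where the weights sum to one and
$$\omega_k\propto \mathrm e^{-|\mathbf Y_k|+|\mathbf E_k|}\ \ \text{(CE)},\qquad \omega_k\propto \mathrm e^{-2|\mathbf Y_k|+|\mathbf E_k|+\sum_iY_{k,i}/v_i'}\ \ \text{(VM)}.\tag{2}$$
In the tied procedures $v_i'=\sum_k\omega_k|\mathbf Y_k|/n$. In all cases $R'\geqslant s$. Given $s$ and the set of elite indices, the elites are iid with density $f(\cdot;\mathbf v)$ conditioned on $H>s$.

The quality of the output is governed by its smallest coordinate.

**Lemma 2.1.** *We have $M(\mathbf v)=\infty$ if and only if $v_{\min}\leqslant1/2$, and always $M(\mathbf v)\geqslant\mathrm e^{-2L+L/v_{\min}}$. If $v_{\min}\geqslant1$ and $R\leqslant2L$, then*
$$\log\big(M(\mathbf v)/\ell^2\big)=L/v_{\min}+O(\log L).$$

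*Proof.* We have $M(\mathbf v)=\int_{H>L}\prod_iv_i\mathrm e^{-(2-1/v_i)y_i}\,\mathrm d\mathbf y$. For the lower bound, integrate over $\{y_i>L\}$, where $v_i=v_{\min}$. The result is infinite if $v_{\min}\leqslant1/2$. Otherwise use $v^2/(2v-1)\geqslant1$. For the upper bound, integrate $R^n\mathrm e^{-(2-1/v_{\min})|\mathbf y|}$ over $\{|\mathbf y|>L\}$. □

Let $\Delta(D)=\{\mathbf y:H(\mathbf y)>s,\ |\mathbf y|\leqslant s+D\}$, and define $d=d(\mathbf v)$ by
$$\prod_i\min(1,d/v_i)=1/N.$$
The function $d$ is nondecreasing and homogeneous of degree one, and $d\leqslant N^{-1/n}\max_iv_i$.

**Lemma 2.2.** *Let $n\leqslant R\leqslant2L$. For some $c_0>0$, the following are typical.*

(a) *$E_{k,i}\leqslant2\lambda$ for all $k,i$. Hence $v_i'\leqslant2\lambda v_i$.*

(b) *$(1+c_0)R\leqslant q\leqslant CR$. Hence $\max(n,R/2)\leqslant s\leqslant CR$.*

(c) *Some elite lies in $\Delta(\lambda d)$.*

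(d) *For CE, and for both tied procedures, the elites with $|\mathbf Y_k|$ at least $\lambda^2$ above the smallest elite value have total weight at most $\mathrm e^{-\lambda^2/2}$. Hence $R'\leqslant s+\lambda d+\lambda^2+1$.*

*Proof.* Part (a) is a union bound. The total variation distance between $f(\cdot;\mathbf v)$ and $f(\cdot;(1+c_0)\mathbf v)$ is at most $nc_0$. So $\mathbb P_{\mathbf v}(H>(1+c_0)R)\geqslant\rho^*-nc_0>\rho$ for small $c_0$. Also $\mathbb P_{\mathbf v}(H>CR)\leqslant1/C$. Chebyshev's inequality gives (b).

Let $j$ be the leader. The set $\Delta(D)$ contains the box on which $s<y_j\leqslant s+D/n$ and $y_i\leqslant D/n$ for $i\ne j$. For $s\leqslant CR$ it follows that
$$\mathbb P_{\mathbf v}(H>s)\geqslant c,\qquad \mathbb P_{\mathbf v}(\Delta(D))\geqslant c\prod_i\min(1,D/v_i).\tag{3}$$
At $D=\lambda d\leqslant v_j$ the product is at least $\lambda/N$, which gives (c).

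By (2) and (a), the weight in (d) is at most $N\mathrm e^{2n\lambda-\lambda^2}$. For tied VM this uses $v_i'\geqslant s/n\geqslant1$. These elites contribute at most $2\lambda R\mathrm e^{-\lambda^2/2}\leqslant1$ to $R'$. □

In every case treated below, $R'\leqslant2L$ is typical, by Lemma 2.2(d), 2.3 or 3.2. At a non-final level, (b) gives $R'\geqslant(1+c_0)R$. By induction and a union bound, whp the procedure stops within $O(\lambda)$ levels and the typical events occur at all of them. We use this without further comment.

**Proposition 2.1.** *Assume (1). In all three cases, and for every $a>0$, the tied CE and VM procedures satisfy $nV_i/L\to1$ in probability and are asymptotically optimal.*

*Proof.* At the last level $L\leqslant R'\leqslant L+2\lambda LN^{-1/n}+\lambda^2+1$. Apply Lemma 2.1. □

We return to separate parameters. Set $\kappa=1$ in the exponential case and $\kappa=n$ in the two heavy-tailed cases. In the latter, for $D\geqslant1$,
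$$\mathbf y\in\Delta(D),\ y_j=\max_iy_i\quad\Longrightarrow\quad |y_j-s|\leqslant CD\ \text{ and }\ y_i\leqslant CD\ \ (i\neq j).\tag{4}$$
To see this, note that $H\leqslant y_j+\log n$ in the Pareto case. In the Weibull case $\partial_iH=(y_i/H)^{1/\beta-1}\leqslant2^{\beta-1}$ for $i\neq j$, so $H\leqslant y_j+2^{\beta-1}(|\mathbf y|-y_j)$. Either way $D\geqslant|\mathbf y|-H\geqslant c(|\mathbf y|-y_j)-C$, and (4) follows.

In all three cases, therefore, for $s,D\geqslant1$ the volume of $\Delta(D)$ is at most $Cs^{n-\kappa}D^n$, and that of $\Delta(1)$ is at least $cs^{n-\kappa}$. Summing over integer $D$ gives, uniformly for $1/2\leqslant p\leqslant4$,
$$cs^{n-\kappa}\mathrm e^{-ps}\leqslant\int_{H>s}\mathrm e^{-p|\mathbf y|}\,\mathrm d\mathbf y\leqslant\int_{H>s}(1+|\mathbf y|-s)^2\mathrm e^{-p|\mathbf y|}\,\mathrm d\mathbf y\leqslant Cs^{n-\kappa}\mathrm e^{-ps}.\tag{5}$$
Call $\mathbf v$ *balanced* if $v_{\min}\geqslant2R/(3n)$.

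**Lemma 2.3.** *Let $\mathbf v$ be balanced, with $n\leqslant R\leqslant2L$ and $R^\kappa\leqslant N/\lambda^4$. For both methods it is typical that $v_i'=(1+o(1))u$ for all $i$, where $s\leqslant nu\leqslant s+C$. In particular, $\mathbf v'$ is balanced.*

*Proof.* Condition on $s$ as in Lemma 2.2(b) and on the elite indices. For $0\leqslant b\leqslant1$, let $u_b$ be the common mean of the coordinates under the density proportional to $\mathbb 1\{H>s\}\mathrm e^{-(1+b)|\mathbf y|}$. By (5), $s\leqslant nu_b\leqslant s+C$, and so $u_b\geqslant1$. For CE take $b=0$. For VM take $b$ with $(1-b)u_b=1$, which exists by continuity. Put $u=u_b$ and $w(\mathbf y)=\mathrm e^{-(1+b)|\mathbf y|}/f(\mathbf y;\mathbf v)$.

We have $1/f(\mathbf y;\mathbf v)\leqslant R^n\mathrm e^{|\mathbf y|/v_{\min}}$, with $1/v_{\min}\leqslant3/2$ and $s/v_{\min}\leqslant C$. So (5) shows that an elite $\mathbf Y$ satisfies
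$$\mathbb E[w(\mathbf Y)^2|\mathbf Y|^2]\leqslant CR^\kappa s^2(\mathbb Ew(\mathbf Y))^2 .$$
Thus $w(\mathbf Y)$ and $w(\mathbf Y)Y_i$ have relative variance at most $CR^\kappa$. By Chebyshev's inequality, the $w$-weighted mean of the elites typically has coordinates $u(1+\delta_i)$ with $\delta_i=O(1/\lambda)$. This proves the claim for CE.

For VM, let $\boldsymbol\mu(\boldsymbol\theta)$ be the gradient of the convex function $\log\sum_kW(\mathbf Y_k;\mathbf v)\mathrm e^{\boldsymbol\theta\cdot\mathbf Y_k-|\mathbf Y_k|}$. It equals $\mathbf v'$ at $\boldsymbol\theta=(1/v_i')_i$, and it equals the $w$-weighted mean at $\boldsymbol\theta=\mathbf 1/u$. With $x_i=v_i'/u$, monotonicity of the gradient gives
$$\sum_i(x_i-1)(x_i-1-\delta_i)/x_i\leqslant0 .$$
The $i$-th term is at least $-\delta_i^2$. Hence every term is $O(\lambda^{-2})$, which forces $x_i=1+o(1)$. □

**Proposition 2.2.** *Assume (1) with $a>\kappa$. Then both procedures satisfy $nV_i/L\to1$ in probability for all $i$, and are asymptotically optimal.*

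*Proof.* Lemma 2.3 applies at every level. Conclude by Lemma 2.1. □

## 3. Sum of Exponential Random Variables

In this section $H(\mathbf y)=|\mathbf y|$ and $L=\gamma$. Put
$$g=\log\log(1/\rho)>0,\qquad a^*=\frac{\gamma_{\rm E}}{\gamma_{\rm E}+g}.$$
We must follow the procedures beyond the range of Lemma 2.3. We first describe a sample point with a given sum. Let $\pi_x$ be the law of $\mathbf Y$ under $f(\cdot;\mathbf v)$ given $|\mathbf Y|=x$. Let $j$ be the leader, and let $z=1-v_j/R$ be the share of the other coordinates.

**Lemma 3.1.** *Let $x\geqslant R/2$, let $\mathbf Y$ have law $\pi_x$, and put $E_i=Y_i/v_i$ and $U=1-Y_j/x$.*

(a) *$\mathbb P(E_i\leqslant\delta)\leqslant C\delta$ for all $i$ and $\delta>0$.*

(b) *There are constants $\delta_0>0$ and $\alpha<1$ such that $\mathbb E\min(U,\delta_0)\leqslant\alpha\min(z,\delta_0)$ whenever $x\geqslant(1+c_0)R$.*

(c) *The law of $(E_i)_{i\neq j}$ is within $Cz$, in total variation, of that of iid $\mathsf{Exp}(1)$ variables.*

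*Proof.* The density $p(y)$ of $Y_i$ is proportional to $(x-y)^{n-2}\mathrm e^{-y/v_i}$ times a nondecreasing function of $y$. This is seen by writing the other coordinates as $x-y$ times a point of the unit simplex. So $p(y')\geqslant cp(y)$ for $y\leqslant y'\leqslant v_i/4\leqslant x/2$. Integrating over $y'\in[v_i/8,v_i/4]$ gives $p\leqslant C/v_i$ on $[0,v_i/8]$, and (a) follows.

The vector $(Y_i)_{i\ne j}$ has density proportional to
$$\exp\Big(-\sum_{i\neq j}(1/v_i-1/v_j)y_i\Big)\,\mathbb 1\Big\{\sum_{i\neq j}y_i\leqslant x\Big\}.$$
It is nonincreasing along rays from the origin, so $\mathbb P(U\leqslant\delta)\geqslant\delta^{n-1}$ for $0<\delta<1$.

If $z\leqslant1/4$, the $E_i$ with $i\ne j$ are independent exponentials with rates in $[1-2z,1]$, conditioned on $\sum_{i\ne j}v_iE_i\leqslant x$. By Markov's inequality this event has probability at least $1-4z$. This gives (c), which is trivial for $z>1/4$. The conditioning lowers the mean of the sum, so $\mathbb EU\leqslant zR/((1-2z)x)$.

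Choose $\delta_0\leqslant1/4$ with $(1-2\delta_0)(1+c_0)>1$. The last bound gives (b) when $z\leqslant\delta_0$. When $z>\delta_0$, use $\mathbb E\min(U,\delta_0)\leqslant\delta_0-(\delta_0/2)^n$. □

Label the elites so that their sums $S_k=|\mathbf Y_k|$ increase. The next lemma shows that both methods eventually do nothing but copy $\mathbf Y_1$.

**Lemma 3.2.** *Let $N/\lambda^4\leqslant R\leqslant2\gamma$. For both methods the following are typical.*

(a) *$\lambda^{-11}\leqslant v_i'/v_i\leqslant2\lambda$ for all $i$, and $R'=s(1+O(N^{-1/2}))$.*

(b) *If $R\geqslant N\lambda^{16}$, then $v_i'=Y_{1,i}(1+O(1/N))$ for all $i$.*

*Proof.* Consider the hazard rate of $|\mathbf Y|$ under $f(\cdot;\mathbf v)$. Conditioning on the coordinates other than $j$ shows that it is at most $1/v_j\leqslant n/R$. The same conditioning shows that the density at $R/2$ is at least $c/R$. The hazard rate is nondecreasing by log-concavity, so it lies between $c/R$ and $n/R$ on $[s,\infty)$.

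Put $S_0=s$ and $k_0=\lceil\lambda^7\rceil$. Apply the cumulative hazard function and Rényi's representation of exponential order statistics. For $k\leqslant k_0$, the spacing $S_k-S_{k-1}$ lies between $c\eta_kR/N$ and $C\eta_kR/N$, where the $\eta_k$ are iid $\mathsf{Exp}(1)$. It is therefore typical that
$$S_1-s\leqslant\lambda R/N,\qquad S_2-S_1\geqslant R/(N\lambda^2),\qquad S_{k_0}-S_1\geqslant\lambda^2.\tag{6}$$
Given the sums, $\mathbf Y_k$ has law $\pi_{S_k}$. By Lemma 3.1(a), typically $E_{k,i}\geqslant\lambda^{-9}$ for all $k\leqslant k_0$ and all $i$.

For CE, the first $k_0$ elites carry at least half the weight, by Lemma 2.2(d). So $v_i'/v_i\geqslant\lambda^{-9}/2$.

For VM, the ratios $x_i=v_i'/v_i$ minimize
$$F(\mathbf x)=\sum_k\mathrm e^{-2S_k+|\mathbf E_k|}\prod_ix_i\mathrm e^{E_{k,i}/x_i}.$$
Keep only the first term and use $\mathrm e^{t/2}\geqslant t$. This gives
$$\mathrm e^{-2S_1}\prod_iE_{1,i}\,\mathrm e^{E_{1,i}/(2x_i)}\leqslant F(\mathbf x)\leqslant F(\mathbf 1)\leqslant N\mathrm e^{-2S_1+4n\lambda}.$$
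Hence $E_{1,i}/x_i\leqslant C\lambda$, and $x_i\geqslant\lambda^{-11}$.

For both methods, (2) now reads $\omega_k\propto\mathrm e^{-bS_k+\zeta_k}$, with $b\in\{1,2\}$ and $0\leqslant\zeta_k\leqslant\lambda^{13}$. The elites with $S_k\geqslant S_1+\lambda^{14}$ have total weight at most $N\exp(\lambda^{13}-\lambda^{14})$. Thus $R'\leqslant S_1+\lambda^{14}+1$, which with (6) completes (a). If $R\geqslant N\lambda^{16}$, these elites are all except the first, by (6). This gives (b). □

We can now describe the output.

**Proposition 3.1.** *Assume (1), and let $m=\lfloor g^{-1}\max(0,\log(\gamma/N))\rfloor$. For either method there are iid $\mathsf{Exp}(1)$ variables $\xi_{t,i}$, on a possibly enlarged probability space, with the following property. Whp, after relabelling the coordinates, $\gamma/n\leqslant V_n\leqslant2\gamma$ and*
$$\log V_i=\log\min(N,\gamma)+\sum_{t=1}^m\log\xi_{t,i}+O\big((\log\lambda)^2\big),\qquad i=1,\dots,n-1.\tag{7}$$

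*Proof.* *Early levels.* By Lemma 2.3, the state stays balanced until the procedure stops or $R$ first exceeds $N/\lambda^4$. If it stops by then, $V_i\sim\gamma/n$ and $\gamma\leqslant N$, so (7) holds. Otherwise, at that moment,
$$\log v_i=\log\min(N,\gamma)+O(\log\lambda)\quad\text{for all }i.$$
By Lemma 3.2(a), each later level changes $\log v_i$ by $O(\log\lambda)$. So any $O(\log\lambda)$ levels can be absorbed in the error term of (7). The same holds for any $O(\log\lambda)$ terms of the sum, since whp $|\log\xi_{t,i}|\leqslant2\log\lambda$ for all $t=O(\lambda)$. In particular, we may discard the levels needed to reach $R\geqslant N\lambda^{16}$.

*Emergence of a leader.* From then on, Lemma 3.2(b) shows that the new share satisfies
$$z'\leqslant(1+O(1/N))(1-Y_{1,j}/S_1).$$
At a typical non-final level $S_1\geqslant(1+c_0)R$. Let $z_t$ be the share after $t$ more levels, and let $G_t$ be the event that these levels are typical and non-final. Lemma 3.1(b) gives
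$$\mathbb E[\min(z_t,\delta_0);G_t]\leqslant\alpha_1^t$$
for some constant $\alpha_1<1$. Take a large constant $B$ and sum Markov's inequality over $t\geqslant\tau:=\lceil B\log\lambda\rceil$. Whp, every level after the first $\tau$ starts from a state with $z\leqslant\lambda^{-4}$. We discard those $\tau$ levels too.

Each level multiplies $R$ by at most a constant, so now $\log R=\log N+O(\log\lambda)$. If the procedure has already stopped, then $m=O(\log\lambda)$, and (7) holds with $V_n$ the largest coordinate. If it has not, the leader can no longer change, because $v_i'\leqslant2\lambda^{-3}R<R'/n$ for $i\neq j$. Relabel so that $j=n$.

*Remaining levels.* We have $|\mathbf Y_k|=RE_{k,n}+O(\lambda^{-3}R)$ for all $N$ sample points. The $(\lceil\rho N\rceil+1)$-th largest of the $E_{k,n}$ is typically $\log(1/\rho)+O(N^{-1/3})$. So each non-final level has $\log(R'/R)=g+O(\lambda^{-3})$. The final level starts with $\gamma/C\leqslant R\leqslant2\gamma$. The number of remaining levels is therefore $m+O(\log\lambda)$.

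At each of them, $\log(v_i'/v_i)=\log E_{1,i}+O(1/N)$, where the index 1 again denotes the elite with the smallest sum. By Lemmas 2.2(b) and 3.1(c), the conditional law of $(E_{1,i})_{i<n}$ given the past is within $O(\lambda^{-2})$ of the iid $\mathsf{Exp}(1)$ law. At the $t$-th remaining level, couple this vector maximally with a vector $(\xi_{t,i})_{i<n}$ that has exactly that law given the past. Once the procedure has stopped, or one of the preceding estimates has failed, draw the $\xi_{t,i}$ independently. The $\xi_{t,i}$ are then iid, and whp all $O(\lambda)$ couplings succeed. Adding the increments gives (7). □

The threshold follows. We write $\Phi$ for the standard normal distribution function.

**Proposition 3.2.** *Let $X_1,\dots,X_n$ be iid $\mathsf{Exp}(1)$, with $n\geqslant2$. Let $0<\rho<1/\mathrm e$ and $N=\gamma^{a+o(1)}$ with $a>0$. The following hold for both the CE and the VM procedure.*

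(i) *If $a<a^*$, then $M(\mathbf V)=\infty$ whp.*

(ii) *If $a>a^*$, the procedure is asymptotically optimal. If $a^*<a<1$, then moreover*
$$\log\big(M(\mathbf V)/\ell^2\big)=\gamma^{(1-a)/(1-a^*)+o_{\mathbb P}(1)}.$$

(iii) *If $\log N=a^*\log\gamma+(x+o(1))\,\sigma\sqrt{\log\gamma}$, where $x\in\mathbb R$ and $\sigma=\pi g/\big(\sqrt6\,(\gamma_{\rm E}+g)^{3/2}\big)$, then*
$$\mathbb P(M(\mathbf V)<\infty)\to\Phi(x)^{n-1}.$$

*Proof.* The logarithm of an $\mathsf{Exp}(1)$ variable has mean $-\gamma_{\rm E}$ and variance $\pi^2/6$. For $a<1$ and $i<n$, (7) and the law of large numbers give
$$\frac{\log V_i}{\log\gamma}\to a-\frac{\gamma_{\rm E}}g(1-a)=\frac{a-a^*}{1-a^*}\quad\text{in probability}.$$
For $a\geqslant1$ the limit is $1$. Parts (i) and (ii) now follow from Lemma 2.1.

In (iii) we have $m\sim\log\gamma/(\gamma_{\rm E}+g)$ and $\log N-\gamma_{\rm E}m=(x+o(1))\sqrt{\pi^2m/6}$. By (7) and the central limit theorem, the variables $\log V_i/\sqrt{\pi^2m/6}$, $i<n$, converge jointly to independent $\mathsf N(x,1)$ variables. Finally, $M(\mathbf V)<\infty$ exactly when every $V_i>1/2$. □

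For $\rho=0.1$ the exponent is $a^*\approx0.409$, and for $\rho=0.01$ it is $a^*\approx0.274$. When $a^*<a<1$, the procedures are asymptotically optimal although no coordinate of $\mathbf V$ is asymptotic to the exact value $\gamma/n$. The price is a relative variance that grows like a stretched exponential in $\gamma$, whereas it is linear in $\gamma$ at the exact parameter [6, Proposition 3.2].

## 4. Sum of Pareto or Weibull Random Variables

We now take Pareto or Weibull summands and consider the CE procedure with $a<n$. Put $r=\max(1,\lfloor a\rfloor)$. The rare event has $n$ symmetric parts, according to which summand is largest. We show that the procedure keeps track of at most $r$ of them.

Call a state *late* if $R\geqslant N^{1/(2n)}$. From a late state, typically $R/2\leqslant R'\leqslant C_1R$ for a constant $C_1$, by Lemma 2.2.

**Lemma 4.1.** *There is $c_1>0$ such that whp, for at least $n-r$ indices $i$, the procedure visits a late state with $R\leqslant L^{1-c_1}$ and $v_i\leqslant\exp(2(\log\lambda)^2)$.*

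*Proof.* In a late state, call $i$ *dormant* if $v_i\leqslant R/\lambda^2$, and *active* otherwise. The leader is active. If $i$ is dormant, then $Y_{k,i}\leqslant2R/\lambda<s/n$, so $i$ is not the largest coordinate of any elite. By (4) and Lemma 2.2(c,d),
$$v_i'\leqslant C(\lambda d+\lambda^2)\leqslant R'/\lambda^2.\tag{8}$$
Thus dormant indices stay dormant.

Call a late state *critical* if it has at least two active indices and $d\geqslant\lambda^3$. By (4), $\Delta(2d)$ is then covered by $n$ boxes with sides at most $Cd$. Each has $\mathbb P_{\mathbf v}$-probability at most $\prod_i\min(1,Cd/v_i)\leqslant C/N$. With (3), this shows that an elite falls in $\Delta(d)$ with probability at least $c/N$, and in $\Delta(2d)$ with probability at most $C/N$.

So, with probability at least $c$, exactly one elite lies in $\Delta(2d)$, and it lies in $\Delta(d)$. By Lemma 2.2(d), $\mathbf v'$ is then within $o(1)$ of this point. By (4), only one index remains active, and no later state is critical. Hence whp there are at most $\log\lambda$ critical states.

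The first late state has $R\leqslant2\lambda N^{1/(2n)}$, so $d\leqslant1$ there. Each level multiplies $d$ by at most $2\lambda$. Therefore $d\leqslant\lambda^3(2\lambda)^{1+\log\lambda}$ at all late states up to and including the first with a single active index. An index that ever becomes dormant is dormant at one of these states. By (8), it satisfies $v_i\leqslant\exp(2(\log\lambda)^2)$ one level after it is first dormant.

Finally, if $r+1$ indices are active, then $1/N\leqslant(d\lambda^2/R)^{r+1}$. Such a state is critical once $R\geqslant\lambda^5N^{1/(r+1)}$. So whp at least $n-r$ indices are dormant at some state with $R\leqslant L^{a/(r+1)+o(1)}$. Since $a<r+1$, the lemma follows. □

In view of Lemma 2.1 this is not yet enough, because a parameter that tends to infinity slowly is harmless on the logarithmic scale. We need a contraction that holds however degenerate the weights are.

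**Lemma 4.2.** *Let $E_1,\dots,E_K$ be iid $\mathsf{Exp}(1)$, let $p_k>0$ be constants, and let $b>-1$. Put $A=\sum_kw_kE_k$, where $w_k\propto p_k\mathrm e^{-bE_k}$ and $\sum_kw_k=1$. Then $\mathbb EA\leqslant1/\min(1,1+b)$. If $b\geqslant1$, then $\mathbb E\sqrt A\leqslant\alpha_2:=1-\mathrm e^{-2}/4$.*

*Proof.* Choose an index $I$ with probabilities $w_k$, so that $\mathbb EA=\mathbb EE_I$. Given $I=k$ and the other variables, $E_k$ has density proportional to $\mathrm e^{-x}/(1+B\mathrm e^{bx})$ for some $B\geqslant0$. Its logarithmic derivative is at most $-\min(1,1+b)$. So $E_I$ is stochastically smaller than an exponential variable of rate $\min(1,1+b)$. This proves the first claim.

Let $b\geqslant1$ and $\delta=1-\mathbb EA$. Integration by parts gives $\mathbb E[(E_k-1)w_k]=-b\,\mathbb E[E_kw_k(1-w_k)]$. Summing over $k$ yields $\mathbb E[E_I(1-w_I)]=\delta/b\leqslant\delta$. Since $A\geqslant w_IE_I$,
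$$\mathbb E(A-2)^+\geqslant\mathbb E(E_I-2)^+-\delta=1-2\delta-\mathbb E\min(E_I,2)\geqslant\mathrm e^{-2}-2\delta.$$
Now take expectations in the elementary inequality $\sqrt A\leqslant(1+A)/2-(A-2)^+/4$. □

**Lemma 4.3.** *There is $\varepsilon>0$ such that, from any late state with $R\leqslant2L$ and $v_i\leqslant N^\varepsilon$,*
$$\mathbb E\big[\sqrt{v_i'};\,G\big]\leqslant\alpha_2\sqrt{v_i}+C,$$
*where $G$ is the typical event of Lemma 2.2.*

*Proof.* Condition on $s\in[R/2,CR]$ and on the elite indices. Call an elite *firm* if it still has $H>s$ when its $i$-th coordinate is set to zero. Given which elites are firm, and given their other coordinates, their variables $E_{k,i}$ are iid $\mathsf{Exp}(1)$. By (2), they contribute at most $v_iA$ to $v_i'$, with $A$ as in Lemma 4.2 and $b=v_i-1$. That lemma bounds $\mathbb E\sqrt{v_iA}$ by $\alpha_2\sqrt{v_i}$ if $v_i\geqslant2$, and by $\sqrt2$ otherwise. It remains to show that the other elites contribute $o(1)$ in expectation on $G$.

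On $G$ we have $Y_{k,i}\leqslant2\lambda N^\varepsilon$, while $s\geqslant N^{1/(2n)}/2$. The derivative $\partial_iH$ is $\mathrm e^{y_i-H}$ or $(y_i/H)^{1/\beta-1}$. So, for small $\varepsilon$, setting the $i$-th coordinate of an elite to zero lowers $H$ by at most $N^{-2\varepsilon}$. An elite that is not firm therefore lies in
$$\Lambda_j=\{\mathbf y:s<H(\mathbf y)\leqslant s+N^{-2\varepsilon},\ y_j=\max_ly_l\}$$
for some $j$ with $v_j\geqslant s/(2n\lambda)\geqslant1$.

Fix $j$ with $v_j\geqslant1$. Condition on all elites except the $k$-th, and let $B$ be the sum of their likelihood ratios. For $\Lambda\subset\{H>s\}$, the conditional expectation of $\omega_k\mathbb 1\{\mathbf Y_k\in\Lambda\}$ is proportional to $\int_\Lambda\psi$, where
$$\psi(\mathbf y)=\big(1/f(\mathbf y;\mathbf v)+B/f(\mathbf y;\mathbf 1)\big)^{-1}.$$
Since $v_j\geqslant1$, we have $\psi(\mathbf y+t\mathbf e_j)\geqslant\mathrm e^{-t}\psi(\mathbf y)$ for $t\geqslant0$. Thus $\psi(\mathbf y)\leqslant\int_0^\infty\psi(\mathbf y+t\mathbf e_j)\,\mathrm dt$. Also $\partial_jH\geqslant1/n$ where $y_j$ is largest. So $\Lambda_j$ meets each line parallel to $\mathbf e_j$ in a set of length at most $nN^{-2\varepsilon}$, and
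$$\int_{\Lambda_j}\psi\leqslant nN^{-2\varepsilon}\int_{H>s}\psi.$$
Sum over $k$ and $j$. On $G$, the elites that are not firm have expected total weight at most $n^2N^{-2\varepsilon}$. Their expected contribution to $v_i'$ is at most $2n^2\lambda N^{-\varepsilon}=o(1)$. □

**Proposition 4.1.** *Let the summands be Pareto or Weibull as in Section 2, and assume (1).*

(i) *If $a>n$, the CE and VM procedures are asymptotically optimal.*

(ii) *If $a<n$, then for the CE procedure the $(r+1)$-th largest coordinate of $\mathbf V$ is bounded in probability, where $r=\max(1,\lfloor a\rfloor)$. The procedure is not asymptotically optimal. Moreover, the estimator based on $\mathrm e^{o(L)}$ fresh draws from $f(\cdot;\mathbf V)$ coincides whp with a nonnegative random variable of mean $r\ell/n$.*

*Proof.* Part (i) is Proposition 2.2. For (ii), fix $i$ and count time from the first state, if any, with the properties in Lemma 4.1. Condition on the past at that moment. Let $T$ be the number of remaining levels. Let $G_t$ be the event that the first $t$ levels are typical and start with $v_i\leqslant N^\varepsilon$, and put $Q_t=\sqrt{v_{t,i}}\,\mathbb 1_{G_t}$. By Lemma 4.3, on $\{t<T\}$,
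$$\mathbb E[Q_{t+1}\mid\text{past}]\leqslant\alpha_2Q_t+C\mathbb 1_{G_t}.$$
Hence $\mathbb E[Q_t;\,t\leqslant T]\leqslant N^{o(1)}$ uniformly in $t$. By Markov's inequality and a union bound over $O(\lambda)$ levels, whp $v_i$ never exceeds $N^\varepsilon$. So $G_T$ holds whp.

To bound $Q$ at the random time $T$, choose $\eta>0$ with $C_1^\eta\alpha_2\leqslant1$. On $\{t<T\}$,
$$\mathbb E[R_{t+1}^\eta Q_{t+1}-R_t^\eta Q_t\mid\text{past}]\leqslant CR_t^\eta\mathbb 1_{G_t}.$$
While $G_t$ holds and $t<T$, the $R_t$ grow geometrically and stay below $2L$. The right-hand sides therefore sum to at most $CL^\eta$. Since $R_T\geqslant L$,
$$L^\eta\,\mathbb EQ_T\leqslant L^{\eta(1-c_1)}N^{o(1)}+CL^\eta.$$
Thus $\mathbb EQ_T\leqslant C$. Together with Lemma 4.1, this proves the first assertion. The second follows from the lower bound in Lemma 2.1.

Let $J$ index the $r$ largest coordinates of $\mathbf V$. A point with $H>L$ has largest coordinate above $L/n$. By the first assertion, whp none of the $\mathrm e^{o(L)}$ draws has such a coordinate outside $J$. So whp the estimator is unchanged if it counts only the points whose largest coordinate has its index in $J$. By symmetry, the modified estimator has mean $r\ell/n$ given $\mathbf V$. □

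In the heavy-tailed cases, then, the CE procedure with $a<n$ screens out parameters on its own, although all $n$ of them matter equally.

## 5. Concluding Remarks and Future Research

For exponential summands, the agreement of CE and VM found in [6] extends to the way in which their multi-level versions fail. They have the same critical exponent and the same critical window. For the heavy-tailed summands, the critical exponent of CE rises from $a^*<1$ to $n$. In all three cases, sharing one parameter removes the threshold without changing the exact optimum.

The two thresholds lie in very different practical ranges. The condition $N<\gamma^{a^*}$ concerns extremely small probabilities. By contrast, $L^n$ is already about $5\times10^5$ when $L=14$ and $n=5$.

We have not proved a matching lower bound for VM with heavy tails, and we have not treated bounded $N$ or growing $n$. It would also be useful to know the critical exponent under smoothed updating, which changes both the growth of the leader and the drift of the other coordinates.
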